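# On the Kolmogorov Distance of the Empirical Kernel Distribution Function and the Effect of Poisson Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $h$ be a non-negative symmetric function of $m\ge2$ observations, with distribution function $G$, and let $G_n$ be the empirical distribution function of its $N=\binom nm$ values on a random sample. Chaubey and Sen (2013) smooth $G_n$ by Poisson weights with parameter $\lambda\to\infty$, and state that the resulting estimator satisfies
$$\sup_t|\tilde G_n(t)-G(t)|\le\sup_t|G_n(t)-G(t)|.$$
This paper determines when the inequality holds. We assume a continuous parent density, a smooth conditional law of $h$ given $m-1$ of its arguments, and some tail and non-degeneracy conditions. The weak limit of $\sqrt n(G_n-G)$ is then twice differentiable, yet the shape of the largest deviation is governed by the last Hoeffding term, which has order $n^{-m/2}$. On the scale $(n/N)^{1/3}$ we obtain Chernoff-type limits for the location and height of this deviation. The effect of finer smoothing is described by a three-dimensional Bessel process. It follows that the probability of the inequality tends to $0$ for $\lambda\ll\sqrt n$, to $1/2$ for $\sqrt n\ll\lambda\ll N^{2/3}$, and to $1$ if and only if $\lambda\gg N^{2/3}$.

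# 1 Introduction and Background

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ on $\mathbf R^k$, and let $h\ge0$ be a symmetric kernel of degree $m\ge2$. Write $X_A=(X_i)_{i\in A}$, $N=\binom nm$, and
$$G(t)=P(h(X_1,\dots,X_m)\le t),\qquad G_n(t)=N^{-1}\sum_{|A|=m}\mathbf 1(h(X_A)\le t).$$
Let $\lambda=\lambda_n\to\infty$ be non-random, let $\lambda\Pi_t$ be Poisson with mean $\lambda t$, and put $\mathcal P_\lambda u(t)=Eu(\Pi_t)$. The estimator of Chaubey and Sen (2013) is $\tilde G_n=\mathcal P_\lambda G_n$. Its derivative $\tilde g_n$ is an alternative to the kernel estimator of $g=G'$ due to Frees (1994).

With $\|\cdot\|$ the supremum norm on $[0,\infty)$ and $u_n=G_n-G$, define
$$D_n=\|u_n\|,\qquad \tilde D_n=\|\tilde G_n-G\|,\qquad D_n^\circ=\|\mathcal P_\lambda u_n\|.$$
Chaubey and Sen state, in their Section 1 and Remark 4.2, that
$$\tilde D_n\le D_n.\tag{1.1}$$
This would be an analogue of Marshall's (1970) lemma. Averaging gives only $D_n^\circ\le D_n$, which leaves out the bias. We therefore ask how much of the largest deviation of $G_n$ is removed by smoothing, and when this outweighs the bias.

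For sums and interpoint distances from smooth densities, $\sqrt n\,u_n$ has a twice differentiable Gaussian limit. Smoothing $n^{-1/2}$ times such a function lowers its maximum by $O(n^{-1/2}\lambda^{-1})$, whereas the bias has order $\lambda^{-1}$. This suggests that (1.1) never holds with probability near one. We show that it does so for large $\lambda$, because of a term that the weak limit does not record.

Under the smoothness and non-degeneracy conditions (A1)–(A4) of Section 2, our results are as follows.

1. Let $T_n$ be the point of largest deviation when the last Hoeffding term is omitted. Restoring that term moves the point by order $(n/N)^{1/3}$, and $D_n-|u_n(T_n)|$ has order $n^{1/6}N^{-2/3}$. The limits are the location and value of the maximum of Brownian motion minus a parabola, with independent random scale factors (Theorem 4.1).
2. For $(N/n)^{2/3}\ll\lambda\le N^{2/3}n^{1/1000}$, the gain $D_n-D_n^\circ$ has exact order $N^{-1/2}\lambda^{-1/4}$, with an explicit limit law (Theorem 4.1).
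3. The probability of (1.1) tends to one if and only if $\lambda/N^{2/3}\to\infty$. We also find its limit when $\lambda/N^{2/3}\to c$ and $\lambda/\sqrt n\to\infty$ (Theorem 5.1).

Weak convergence of $G_n$ was studied by Sen (1983), Silverman (1983) and Arcones and Giné (1993), and strong approximation by Dehling, Denker and Philipp (1987). Giné and Mason (2007) proved uniform central limit theorems for Frees's estimator. For ordinary samples, Radulović and Wegkamp (2003) and Giné and Nickl (2009) showed when smoothed and unsmoothed empirical processes agree to first order. These results do not determine the sign of $D_n-\tilde D_n$. The closest work that we know on the local effect of degenerate terms is the Bahadur–Kiefer theory of Arcones (1996), which concerns a fixed quantile.

The Brownian–parabolic limit goes back to Chernoff (1964); see also Daniels and Skyrme (1985), Groeneboom (1989) and Kim and Pollard (1990). The use of a Bessel process to measure a loss at a Brownian maximum comes from Asmussen, Glynn and Pitman (1995).

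Two difficulties are particular to $m\ge2$. The degenerate term must be approximated on many scales at once. Moreover, the approximation is needed at the point $T_n$, which depends on the same data. We handle the second difficulty by resampling about $\sqrt n$ observations, which moves $T_n$ while nearly preserving the degenerate term.

Section 2 treats the smooth part of $G_n$ and Section 3 the degenerate part. The main theorems are proved in Sections 4 and 5. Section 6 gives examples and Section 7 concludes.

# 2 The Smooth Part of the Empirical Kernel Distribution Function

Throughout, $K$ is a compact interval in $(0,\infty)$, enlarged slightly when needed. Constants $C,c>0$ may depend on $F,h,K$ and on moment orders. We write "w.h.p." for "with probability tending to one". Put
$$H(x;t)=P(h(x,X_m)\le t),\qquad G_1(y;t)=P(h(y,X_2,\dots,X_m)\le t),\qquad g_1=\partial_tG_1,$$
where $x$ stands for $m-1$ arguments. The following conditions are in force in Sections 2–5.

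**(A1)** $F$ has a density that is positive and continuous on a connected open set $O$ with $F(O)=1$.

**(A2)** $H$ is continuous on $O^{m-1}\times[0,\infty)$ and $H(x;0)=0$. The derivatives $\partial_tH,\partial_t^2H,\partial_t^3H$ and $\nabla_x\partial_tH$ exist and are bounded and continuous on $O^{m-1}\times K$, for every $K$.

**(A3)** $g>0$ on $(0,\infty)$, $g'\ne0$ a.e., and $\sup_t t|g'(t)|<\infty$.

**(A4)** For $0<s<t$, none of $g_1(X_1;t)$, $G_1(X_1;t)$ and $G_1(X_1;t)\pm G_1(X_1;s)$ is a.s. constant.

Let $E_i$ integrate out $X_i$, and let $\pi_A=\prod_{i\in A}(1-E_i)$. We separate the last term of the Hoeffding decomposition:
$$u_n=n^{-1/2}Z_n+R_n,\qquad R_n(t)=N^{-1}\sum_{|A|=m}\pi_A\mathbf 1(h(X_A)\le t).\tag{2.1}$$
Then $n^{-1/2}Z_n$ is a centred U-statistic of degree $m-1$. Its kernel is a linear combination of $H$ and its partial integrals, so it has the smoothness in (A2).

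Let $\mathcal C$ consist of the continuous functions on $[0,\infty]$ that vanish at both ends and are $C^2$ on $(0,\infty)$. Convergence in $\mathcal C$ means uniform convergence together with $C^2$ convergence on each $K$. For $z\in\mathcal C$, $z\neq0$, put $\Theta(z)=(T,S,\kappa)$, where $T$ is the smallest maximizer of $|z|$, $S=\operatorname{sign}z(T)$ and $\kappa=|z''(T)|$. Call $z$ *regular* if the maximizer is unique and $\kappa>0$. The map $\Theta$ is continuous at regular points.

Let $Z$ be the centred Gaussian process with the covariance of $mG_1(X_1;\cdot)$. From now on $\Theta=(T,S,\kappa)$ means $\Theta(Z)$, and $\Theta_n=(T_n,S_n,\kappa_n)$ means $\Theta(Z_n)$.

**Lemma 2.1** *We have $Z_n\to^{\mathcal D}Z$ in $\mathcal C$ and $\sqrt n\|R_n\|\to^P0$. Almost surely $Z$ is regular. The variable $T$ has a density, and $S$ is a fair sign independent of $(T,\kappa)$.*

**Proof:** For the VC class $\{\mathbf 1(h\le t)\}$, the linear Hoeffding term obeys the uniform central limit theorem and every higher term is uniformly $o_P(n^{-1/2})$ (Arcones and Giné, 1993). By (A2), the first three derivatives of $Z_n$ have bounded second moments on $K$. Sobolev embedding gives tightness in $C^2(K)$.

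A continuous Gaussian process on a $\sigma$-compact space whose increments have positive variance a.s. has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). We apply this to $(t,\pm)\mapsto\pm Z(t)$, using (A4).

By (A4), the density of $Z'(t)$ is bounded uniformly on $K$. Bulinskaya's lemma (Azaïs and Wschebor, 2009) then shows that $Z'$ and $Z''$ a.s. have no common zero. Also, for $[t,t+\varepsilon]\subset K$,
$$P\big(T\in[t,t+\varepsilon],\ \sup\nolimits_K|Z''|\le A\big)\le P(|Z'(t)|\le A\varepsilon)\le CA\varepsilon,$$
so $T$ has a density. The last assertion follows from the symmetry of $Z$. □

For $x$ between $t$ and $y$ we have $|y-x|/x\le|y-t|/t$. Hence (A3) gives $|G(y)-G(t)-g(t)(y-t)|\le C(y-t)^2/t$. This and Taylor's formula yield
$$\|\mathcal P_\lambda G-G\|\le C/\lambda,\qquad \lambda(\mathcal P_\lambda G-G)(t)\to\beta(t):=tg'(t)/2\ \text{ uniformly on }K.\tag{2.2}$$

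**Remark 2.1** The operator $\mathcal P_\lambda$ is a contraction, and $\|\mathcal P_\lambda z-z\|\to0$ for $z\in\mathcal C$. Thus $\sqrt n\,u_n$ and $\sqrt n\,\mathcal P_\lambda u_n$ equal $Z_n+o_P(1)$ uniformly. So does $\sqrt n(\tilde G_n-G)$ if $\lambda/\sqrt n\to\infty$. For each fixed $\varepsilon>0$, each of these functions w.h.p. has its largest modulus only within $\varepsilon$ of $T_n$, and has sign $S_n$ there. By (2.2),
$$\lambda(\tilde D_n-D_n^\circ)=S_n\beta(T_n)+o_P(1)\qquad\text{if }\lambda/\sqrt n\to\infty.\tag{2.3}$$

# 3 Gaussian Approximation of the Degenerate Part

We rely on two known inequalities.

**Theorem 3.1** (Giné, Latała and Zinn, 2000, Proposition 2.4, with decoupling). *Let the $X_i$ be independent. For $1\le|A|\le r$, let $Q_A$ be a function of $X_A$ with $E_iQ_A=0$ for $i\in A$. Then, for $p\ge2$,*
$$E\Big|\sum_AQ_A\Big|^p\le C_{p,r}\sum_{0\le|B|\le r}E\Big(\sum_{A\supseteq B}E(Q_A^2\mid X_B)\Big)^{p/2}.$$

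**Theorem 3.2** (Cattaneo, Masini and Underwood, 2024, Corollary 2.2). *Let $\Delta_i$ be martingale differences in $\mathbf R^d$ with conditional covariances $V_i$. Put $\Sigma=E\sum V_i$, $\Omega=\sum V_i-\Sigma$ and*
$$b_3=\sum_iE\big(|\Delta_i|^2|\Delta_i|_\infty+|V_i^{1/2}\zeta_i|^2|V_i^{1/2}\zeta_i|_\infty\big),$$
*where the $\zeta_i$ are standard normal and independent of the martingale. For each $\eta>0$ there is, on an enlarged space, a $N(0,\Sigma)$ vector $\Gamma$ with*
$$P\big(|\textstyle\sum\Delta_i-\Gamma|_\infty>\eta\big)\le C(b_3\eta^{-3}\log2d)^{1/3}+C(E\|\Omega\|_{op}\,\eta^{-2}\log 2d)^{1/3}.$$

For a family $\mathcal A$ of $m$-sets, let $R_{\mathcal A}$ be $R_n$ with the sum restricted to $\mathcal A$.

**Lemma 3.1** *Let $v$ be supported in $K$, and let $p\ge2$ and $\varepsilon>0$. Then*
$$\Big\|\sum_{A\in\mathcal A}\pi_Av(h(X_A))\Big\|_p\le C\big(|\mathcal A|^{1/2}\|v\|_{L^2(dt)}+\|v\|\big),\tag{3.1}$$
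*and w.h.p., for all $s,t\in K$,*
$$N|R_{\mathcal A}(t)-R_{\mathcal A}(s)|\le n^\varepsilon\big(\sqrt{|\mathcal A||t-s|}+1\big).\tag{3.2}$$
*The same holds for independent $X_i$ whose laws are bounded by $CF$, if $\pi_A$ is formed from those laws.*

**Proof:** Given any $m-1$ of its arguments, $h$ has a bounded density on $K$. So $Q_A=\pi_Av(h(X_A))$ satisfies $E(Q_A^2\mid X_B)\le C\int v^2$ for $B\subsetneq A$, and $E|Q_A|^p\le C\|v\|^{p-2}\int v^2$. Theorem 3.1 gives (3.1).

Markov's inequality with large $p$ gives (3.2) on a grid of mesh $1/N$. It extends to $K$ because $NR_{\mathcal A}$ is the sum of a monotone function and a $CN$-Lipschitz function. □

Combining (3.2) with Taylor's formula for $Z_n$ and the Poisson tail bound, we obtain, for $\sqrt n\le\lambda\le N$,
$$\sup_K|\mathcal P_\lambda u_n-u_n|=O_P\big(n^{-1/2}\lambda^{-1}+n^\varepsilon N^{-1/2}\lambda^{-1/4}\big).\tag{3.3}$$

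Now take a fixed number of disjoint blocks in $K$. Each block consists of $d$ consecutive intervals $I=(s,s+\ell]$, where
$$d\le n^{0.35},\qquad n^{0.98}/N\le\ell\le N^{-1/3}.\tag{3.4}$$
Choose a point $\tau$ in each block. For $I$ in that block put $w_I=(N/(g(\tau)\ell))^{1/2}R_n(I)$, where $R_n(I)$ is the increment over $I$.

**Lemma 3.2** *For every orthogonal matrix $\mathsf O$ there is a standard normal vector $\zeta$ such that*
$$P\big(|\mathsf O(w-\zeta)|_\infty>2n^{-1/50}\big)\le Cn^{-1/200}.$$

**Proof:** Let $\chi$ be the vector of functions $\mathbf 1_I/\sqrt{g(\tau)\ell}$. Let $\mathcal U$ be the union of the blocks, and put $\varpi=d\ell$. Then $w=\sum_i\Delta_i$, with martingale differences
$$\Delta_i=N^{-1/2}\sum_{\max A=i}\pi_A\chi(h(X_A)).$$
By (3.1), $\|x\cdot\Delta_i\|_p\le Cn^{-0.49}$ for every unit vector $x$. Hence, in any orthonormal coordinates and for large $p$,
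$$b_3\le Cn\,d^{1+3/p}n^{-1.47}\le Cn^{-0.11}.$$
For $v=x\cdot\chi$ we have $\int v^2dG=1+O(\varpi)$ and $|E_iv(h(X_A))|\le C\sqrt\varpi$ for $i\in A$. Thus $\Sigma$ is within $C\varpi\le Cn^{-0.3}$ of the identity in operator norm.

It remains to bound $\Omega$. For $|J|=m-1$ define an operator on $L^2(F)$ by
$$\Psi_J^0\phi=\int\chi(h(X_J,y))\phi(y)\,dF(y),$$
and define $\Psi_J$ in the same way from the completely degenerate kernel. Cauchy–Schwarz on each interval gives
$$|\Psi^0_J\phi|^2\le C\int\mathbf 1_{\mathcal U}(h(X_J,y))\phi(y)^2dF(y).\tag{3.5}$$
Consequently $\|\Psi_J^0\|_{op}\le C$ and $|\Psi_J^01|^2\le C\varpi$. Also $E_i|\Psi^0_J\phi|^2\le C\varpi\int\phi^2dF$ for $i\in J$. Expanding the projection gives $\|\Psi_J-\Psi_J^0\|_{op}\le C\sqrt\varpi$.

The matrices $B_{JJ'}=\Psi_J\Psi_{J'}^*$ are therefore bounded, and
$$E_i|B_{JJ'}x|^2\le C\varpi|x|^2\qquad\text{for }i\in J\triangle J'.\tag{3.6}$$
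To see this, replace $\Psi$ by $\Psi^0$ and apply (3.5) to $\phi=x\cdot\chi(h(X_{J'},\cdot))$. Only one of the two factors in the integrand involves $X_i$. Integrate that factor in $X_i$, and then the other in $y$. In particular, $E\|B_{JJ'}\|_{HS}^2\le Cd\varpi$ for $J\ne J'$.

We have
$$\sum_iV_i=N^{-1}\sum_{J,J'}(n-\max(J\cup J'))B_{JJ'},$$
with coefficients $O(n^{1-m})$. Write $\Omega=\Omega_0+\Omega_1$, where $\Omega_0$ is the centred sum over $J=J'$. Disjoint sets give independent terms, so $E\|\Omega_0\|_{HS}^2\le Cd/n$.

Expand $E\operatorname{tr}\Omega_1^4$ into terms $E\operatorname{tr}B_1B_2B_3B_4$. A term vanishes unless every index occurs at least twice. Terms with fewer than $4(m-1)$ distinct indices contribute $O(d/n)$ in total. There are $O(n^{4(m-1)})$ other terms, and we bound each of them.

- If $m\ge3$, we use $CE(\|B_1\|_{HS}\|B_2\|_{HS})\le Cd\varpi$.
- If $m=2$, the four index pairs form a four-cycle or two double edges. After a cyclic shift, the first two pairs differ and so do the last two. Apply (3.6) to the columns of $B_2$, with an index that occurs in $B_1$ but not in $B_2$. This gives $E\|B_1B_2\|_{HS}^2\le Cd\varpi^2$, and likewise for $B_3B_4$. The term is thus $O(d\varpi^2)$.

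In both cases (3.4) gives $E\operatorname{tr}\Omega_1^4\le Cn^{-0.28}$, so $E\|\Omega\|_{op}\le Cn^{-0.07}$. Apply Theorem 3.2 to $\mathsf O\Delta_i$ with $\eta=n^{-1/50}$. The normal vector can be written as $\mathsf O\Sigma^{1/2}\zeta$. Replacing $\Sigma^{1/2}$ by the identity costs less than $n^{-1/50}$, except with exponentially small probability. □

For the rest of the paper put
$$\delta=(n/N)^{1/3},\qquad a=(\delta/N)^{1/2}=\delta^2/\sqrt n,\qquad L=n^{1/200},\qquad\gamma=1/1000.$$
Let $\mathcal E_n(\alpha)$ be the class of càdlàg functions $e$ on $[-2L,2L]$ such that
$$|e(s)-e(s')|\le\alpha(1+|s|+|s'|)|s-s'|+n^{-\gamma}(|s-s'|+n^{-1/3})^{1/2}.$$

**Lemma 3.3** *For fixed distinct $\tau_1,\dots,\tau_j>0$ there are independent two-sided Brownian motions $W_i$, depending on $n$, such that w.h.p. each function $R_n(\tau_i+\delta s)/a-\sqrt{g(\tau_i)}\,W_i(s)$ lies in $\mathcal E_n(0)$.*

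**Proof:** Take $\ell=N^{-1/3}/L$, and let $d$ be the least power of two with $d\ell\ge4L\delta$. Then (3.4) holds. Centre a block at each $\tau_i$. As in the Hungarian construction, let $\mathsf O$ be the Haar transform on each block. Put $\ell'=\ell/\delta=n^{-1/3}/L$, and construct $W_i$ with increments $\sqrt{\ell'}\zeta_I$.

The indicator of $q$ consecutive intervals has $O(\log n)$ non-zero Haar coefficients, with $\ell^1$ norm $O(\sqrt{q\log n})$. So between grid points $s,s'$ the error increment is w.h.p. at most $Cn^{-1/50}\sqrt{|s-s'|\log n}$. Within single intervals, both processes oscillate by at most $Cn^\gamma\sqrt{\ell'}=o(n^{-\gamma-1/6})$, by (3.2) and Gaussian tail bounds. □

# 4 Asymptotic Properties of $G_n(\cdot)$ near Its Largest Deviation

Let $(U,M)$ be the location and value of the maximum of $W(s)-s^2$, where $W$ is two-sided Brownian motion. Let $\mathcal B$ consist of two independent three-dimensional Bessel processes started at $0$, one on each half-line. With $\varphi$ the standard normal density, put
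$$\xi=\min_x\int\mathcal B(x+y)\varphi(y)\,dy.$$
Since $\mathcal B$ is transient and grows sublinearly, the minimum is attained and $0<\xi<\infty$. Take $Z$, $(U,M)$ and $\xi$ independent. Let $\hat T_n$ be the smallest $t$ at which $|u_n(t)|$ or $|u_n(t-)|$ equals $D_n$.

**Theorem 4.1** *Let $m\ge2$ and assume (A1)–(A4). Jointly with $\Theta_n\to^{\mathcal D}\Theta$,*
$$\frac{\hat T_n-T_n}{\delta}\to^{\mathcal D}\Big(\frac{4g(T)}{\kappa^2}\Big)^{1/3}U,\qquad\frac{D_n-|u_n(T_n)|}{a}\to^{\mathcal D}\Big(\frac{2g(T)^2}{\kappa}\Big)^{1/3}M.\tag{4.1}$$
*If $\lambda\delta^2\to\infty$ and $\lambda\le N^{2/3}n^\gamma$, then, jointly with these,*
$$N^{1/2}\lambda^{1/4}(D_n-D_n^\circ)\to^{\mathcal D}T^{1/4}g(T)^{1/2}\,\xi.\tag{4.2}$$

Since (4.1) does not involve $\lambda$, we assume the stated conditions on $\lambda$ throughout this section. The proof needs two lemmas.

**Lemma 4.1** *Fix $g_0,\kappa_0>0$. Let $v(s)=\sqrt{g_0}\,W(s)-\kappa_0s^2/2$ have maximizer $\hat s$, and put $Y(x)=v(\hat s)-v(\hat s+x)$.*

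*(i) Almost surely there is $c>0$ such that, for all $x\ne0$,*
$$c\Big(x^2+\frac{\sqrt{|x|}}{\log^2(3+1/|x|)}\Big)\le Y(x)\le\frac{1+x^2}c.$$

*(ii) Conditionally on any event of positive probability, the total variation distance between the laws of $Y/\sqrt{g_0}$ and $\mathcal B$ on $[-\varrho,\varrho]$ tends to $0$ as $\varrho\to0$.*

**Proof:** On a bounded interval, the Cameron–Martin theorem removes the parabola. Given the time of its maximum, a Brownian path splits into two independent meanders (Denisov, 1984). The meander is absolutely continuous with respect to the three-dimensional Bessel process (Imhof, 1984). Hence the law of $Y/\sqrt{g_0}$ on $[-1,1]$ is absolutely continuous with respect to that of $\mathcal B$, and this remains true after conditioning.

Part (ii) follows from reverse martingale convergence and Blumenthal's zero-one law. By the test of Dvoretzky and Erdős (1951), $\mathcal B(x)\ge\sqrt{|x|}/\log^2|x|$ for all small $x\neq0$. This gives (i) near $0$. Elsewhere (i) follows from uniqueness of $\hat s$ and $W(s)=o(|s|)$. □

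For $\tau,\kappa'>0$ put
$$r=\delta^{-1}\sqrt{\tau/\lambda},\qquad\varsigma=(4g(\tau)/\kappa'^2)^{1/3}.$$
Then $r\to0$ and $n^{-\gamma-1/6}=o(\sqrt r)$. Let $\nu_s$ be the law of $(\Pi_{\tau+\delta s}-\tau)/\delta$, conditioned to lie in $[-2L,2L]$. For $|s|\le L$, this conditioning discards probability at most $2\exp(-cL^2)$.

For a càdlàg $v$ on $[-2L,2L]$, let $v^*=\sup_{|s|\le L}v(s)$, and let $s^*$ be the smallest limit of a maximizing sequence. Define
$$\Xi_{\tau,\kappa'}[v]=\left(\frac{s^*}\varsigma,\ \frac{v^*-v(0)}{\sqrt{g(\tau)\varsigma}},\ \frac{v^*-\sup_{|s|\le L}\int v\,d\nu_s}{\sqrt{g(\tau)r}}\right).$$
Adding a constant to $v$ does not change this vector.

**Lemma 4.2** *Let $\mathcal F\subset\mathbf R^3$ be closed, let $q>P((U,M,\xi)\in\mathcal F)$, and let $K,K'$ be compact intervals in $(0,\infty)$. There is $\alpha>0$ with the following property. For $\kappa_0\in K'$ and $\sigma=\pm1$, let $\mathcal S_n$ be the set of $\tau\in K$ such that*
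$$\Xi_{\tau,\kappa'}\big[\sigma R_n(\tau+\delta s)/a-\kappa_0s^2/2+e(s)\big]\in\mathcal F$$
*for some $e\in\mathcal E_n(\alpha)$ and some $|\kappa'-\kappa_0|\le\alpha$. Then, with the supremum taken over intervals,*
$$\sup_I\big(|\mathcal S_n\cap I|-q|I|\big)^+\to^P0.\tag{4.3}$$

**Proof:** The set of pairs (sample, $\tau$) in question is analytic, hence universally measurable. Fix $\tau$, and take $v$ as in Lemma 4.1 with $g_0=g(\tau)$. We first show that
$$\Xi_{\tau,\kappa_0}[v]\to^{\mathcal D}(U,M,\xi).\tag{4.4}$$
The first two coordinates are given by Brownian scaling. Put $Y_r(y)=Y(ry)/\sqrt{g_0r}$. When $|\hat s|<L$, the third coordinate is $\inf_x\int Y_r\,d\mu_x$. Here $\mu_x$ is the image of $\nu_{\hat s+rx}$ under $s\mapsto(s-\hat s)/r$, and $x$ ranges over $|\hat s+rx|\le L$. After translation by $-x$, these laws converge uniformly to $N(0,1)$, together with their second moments.

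Take $\varrho$ small. By Lemma 4.1(ii), outside an event of small probability $Y_r$ agrees with a copy of $\mathcal B$ on $|y|\le\varrho/r$. Beyond that range, part (i) gives
$$c'r^{-1/2}\le Y_r(y)\le r^{3/2}y^2/c'$$
for a random $c'>0$. So on bounded sets of $x$ the integral is uniformly close to $(\mathcal B*\varphi)(x)$. For $|x|\ge A$, Chebyshev's inequality bounds it below by $\frac12\inf_{|y|\ge A-2}Y_r(y)$, which is large in probability for large $A$. The third coordinate therefore converges to $\xi$. The argument also applies conditionally on any event, which gives independence and proves (4.4).

Next fix a small $\varepsilon>0$. By Lemma 4.1(i), for small $\alpha$ and large $n$ there is an event of probability at least $1-\varepsilon$, depending only on $W$, on which $|\hat s|$ and $1/c$ are bounded and
$$|e(\hat s+x)-e(\hat s)|\le\varepsilon Y(x)+3n^{-\gamma-1/6}$$
for all $x$ in the window and all $e\in\mathcal E_n(\alpha)+\mathcal E_n(0)$. By scaling, one $\alpha$ serves for all $\tau\in K$ and $\kappa_0\in K'$.

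On this event, $(v+e)(\hat s)-(v+e)(\hat s+x)$ lies between $(1-\varepsilon)Y(x)-o(\sqrt r)$ and $(1+\varepsilon)Y(x)+o(\sqrt r)$. Since the $\nu_s$ are probability measures, it follows, after decreasing $\alpha$, that
$$\big|\Xi_{\tau,\kappa'}[v+e]-\Xi_{\tau,\kappa_0}[v]\big|\le3\varepsilon\big(1+|\Xi_{\tau,\kappa_0}[v]|\big).$$

Choose $\varepsilon$ small in terms of $\mathcal F$ and $q$. Lemma 3.3 and (4.4) now give, for distinct points,
$$\limsup P(\tau_1,\dots,\tau_j\in\mathcal S_n)\le q^j.$$
Integrating, we get $\limsup E|\mathcal S_n\cap I|^j\le(q|I|)^j$ for every $j$. Markov's inequality with large $j$ proves (4.3) for a fixed $I$. A finite grid of endpoints makes it uniform. □

**Proof of Theorem 4.1:** *Step 1: localization.* By Lemma 2.1 and (3.2), with probability arbitrarily close to one,
$$S_n\{u_n(T_n+\delta s)-u_n(T_n)\}/a\le-cs^2+n^\gamma(\sqrt{|s|}+1)$$
as long as $|\delta s|$ is below a small constant. By (3.3), $\sup_K|\mathcal P_\lambda u_n-u_n|/a=O_P(n^\gamma)$. With Remark 2.1, this shows that the suprema defining $D_n$ and $D_n^\circ$ are w.h.p. reached in $|s|<L$. It therefore suffices to prove that
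$$\Xi_n:=\Xi_{T_n,\kappa_n}\big[S_nu_n(T_n+\delta s)/a\big]$$
converges to $(U,M,\xi)$, independently of $\Theta_n$ in the limit.

Fix $\mathcal F,q,K,K',\alpha$ as in Lemma 4.2. By (A1) and (A4), $\nabla_yg_1(y;t_0)$ is non-zero somewhere in $O$, for each $t_0$. So each interior point $t_0$ of $K$ has an open neighbourhood $I_1\subset K$, a closed ball $\mathsf B$ and a vector $b$ such that
$$y+\theta b\in O,\qquad b\cdot\nabla g_1(y+\theta b;t)>0\qquad(y\in\mathsf B,\ 0\le\theta\le1,\ t\in I_1).\tag{4.5}$$
Let $\mathcal Q=I\times\{\sigma\}\times J$, where $I\subset I_1$ and $J\subset K'$ are closed intervals and $|J|\le\alpha/2$. Fix $\kappa_0\in J$. We shall prove that
$$\limsup P(\Xi_n\in\mathcal F,\ \Theta_n\in\mathcal Q)\le qP(\Theta\in\mathcal Q).\tag{4.6}$$

*Step 2: resampling.* Fix $0<\eta<1$, and mark each index independently with probability $\eta/\sqrt n$. For marked $i$, replace $X_i$ by $X_i'+\theta b$, where the $X_i'$ are independent and uniform on $\mathsf B$. The law $F_\theta$ of a replacement is bounded by $CF$. A superscript $\theta$ denotes a statistic of the new sample, with all projections still taken under $F$. We need three facts.

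(a) Each new observation has $\chi^2$ divergence at most $C\eta^2/n$ from $F$. So the law of the new sample is within $C\eta$ of $F^n$ in total variation.

(b) In probability, uniformly in $\theta$,
$$Z_n^\theta-Z_n\to\eta\mu^\theta\ \text{ in }\mathcal C,\qquad\mu^\theta(t)=m\{EG_1(X_1'+\theta b;t)-G(t)\},$$
and the mixed derivatives $\partial_\theta\partial_t$ converge uniformly on $[0,1]\times K$.

Indeed, in the U-statistic $n^{-1/2}Z_n$ the sets with several marked indices form a fraction $O_P(1/n)$. Those with exactly one form a fraction $(m-1)\eta n^{-1/2}(1+o_P(1))$. The average change over the latter is a two-sample U-statistic. Its kernel is bounded and continuous in $(\theta,t)\in[0,1]\times[0,\infty]$, and the required derivatives are bounded and continuous on $[0,1]\times K$. The uniform law of large numbers applies.

(c) For fixed $\theta$, w.h.p. $(R_n^\theta-R_n)(\tau+\delta s)/a$ belongs to $\mathcal E_n(0)$ for all $\tau\in K$.

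To prove (c), condition on the marks, of which there are w.h.p. at most $2\sqrt n$. The family $\mathcal A$ of $m$-sets containing a mark has size $O(N/\sqrt n)$. Let $E_i'$ integrate against the conditional law of the new $i$th observation, and write $1-E_i=(1-E_i')+(E_i'-E_i)$. Then
$$R_n^\theta-R_n=R'_{\mathcal A}-R_{\mathcal A}+\rho.$$
Here $R'_{\mathcal A}$ is formed from the new sample and the $E_i'$, and $\rho$ collects the terms with $j\ge1$ factors $E_i'-E_i$. Lemma 3.1 applies to $R'_{\mathcal A}$ and $R_{\mathcal A}$.

Each term of $\rho$ is $C$-Lipschitz in $t$ and completely degenerate in its remaining $m-j$ variables. Each set of remaining variables occurs $O(n^{j/2})$ times. Theorem 3.1 gives
$$\|\rho(t)-\rho(t')\|_p\le CN^{-1}n^{j/2}n^{(m-j)/2}|t-t'|\le CN^{-1/2}|t-t'|.$$
The grid argument of Lemma 3.1 now shows that w.h.p. the increments in (c) are at most
$$Cn^\gamma\big(n^{-1/4}|s-s'|^{1/2}+\delta^{1/2}|s-s'|+(N\delta)^{-1/2}\big).$$
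Since $|s-s'|\le4L$, this proves (c).

On $\{\Theta_n^\theta\in\mathcal Q\}$, the function $\sigma Z_n^\theta(T_n^\theta+\delta s)/\delta^2+\kappa_0s^2/2$ has zero derivative at $0$. By (b), its second derivative is w.h.p. bounded by $\alpha$ on $[-2L,2L]$. Together with (c), this shows that on this event $\Xi_n^\theta\in\mathcal F$ w.h.p. implies $T_n^\theta\in\mathcal S_n$. Note that $\mathcal S_n$ depends only on the original sample. Using (a) and integrating over $\theta$, we get
$$P(\Xi_n\in\mathcal F,\Theta_n\in\mathcal Q)\le E\big|\{\theta:T_n^\theta\in\mathcal S_n,\ \Theta_n^\theta\in\mathcal Q\}\big|+C\eta+o(1).\tag{4.7}$$

*Step 3: averaging.* We have $\mu^\theta(t)=\operatorname{Cov}(mG_1(X_1;t),(dF_\theta/dF)(X_1))$. So $\mu^\theta$ lies in the Cameron–Martin space of $Z$ and has bounded norm there. Hence $Z^\theta=Z+\eta\mu^\theta$ is a.s. regular for almost every $\theta$, and its law is within $C\eta$ of that of $Z$ in total variation.

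By Skorokhod's representation we may assume that $Z_n\to Z$, (b) and (4.3) hold almost surely. Let $\mathcal T$ be the open set of $\theta\in(0,1)$ for which $Z^\theta$ is regular and its maximizer $T^\theta$ lies in $I_1$. On a small closed interval $\mathcal J\subset\mathcal T$, the implicit function theorem gives $T_n^\theta\to T^\theta$ in $C^1(\mathcal J)$. Moreover, by (4.5),
$$\frac{dT^\theta}{d\theta}=-\frac{\eta\,\partial_\theta\partial_t\mu^\theta(T^\theta)}{\partial_t^2Z^\theta(T^\theta)}\ne0.$$
The derivatives of the inverse maps thus converge uniformly to a continuous function. A change of variables and (4.3) give
$$\limsup|\{\theta\in\mathcal J:T_n^\theta\in\mathcal S_n\}|\le q|\mathcal J|.$$
By approximation, this extends to measurable subsets of $\mathcal T$. For regular $Z^\theta$ with $\Theta(Z^\theta)\notin\mathcal Q$, we have $\Theta_n^\theta\notin\mathcal Q$ eventually. So the expectation in (4.7) has upper limit at most
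$$q\int_0^1P(\Theta(Z^\theta)\in\mathcal Q)\,d\theta\le qP(\Theta\in\mathcal Q)+Cq\eta.$$
Letting $\eta\to0$ proves (4.6).

Finally, any compact rectangle whose boundary is null for $\Theta$ can be cut into finitely many small rectangles of the above kind, with null boundaries. Sum (4.6) over them, and let $q$ decrease to $P((U,M,\xi)\in\mathcal F)$. The portmanteau theorem shows that the conditional law of $\Xi_n$, given that $\Theta_n$ lies in the rectangle, converges to the law of $(U,M,\xi)$. This proves the theorem. □

**Remark 4.1** For $m=2$, $Z_n$ is the Hájek projection. The two scales in (4.1) are then $n^{-1/3}$ and $n^{-7/6}$. For general $m$ they are $n^{-(m-1)/3}$ and $n^{-(4m-1)/6}$.

# 5 Asymptotic Properties of $\tilde G_n(\cdot)$

We can now determine when (1.1) holds.

**Theorem 5.1** *Let $m\ge2$, assume (A1)–(A4), and let $\lambda\to\infty$. Put $p_n=P(\tilde D_n\le D_n)$.*

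*(i) If $\lambda/\sqrt n\to0$, then $p_n\to0$. If $\lambda=O(\sqrt n)$, then $\limsup p_n\le1/2$.*

*(ii) If $\lambda/\sqrt n\to\infty$ and $\lambda/N^{2/3}\to c_0\in[0,\infty)$, then*
$$\lambda(D_n-\tilde D_n)\to^{\mathcal D}c_0^{3/4}T^{1/4}g(T)^{1/2}\xi-\tfrac12STg'(T),\tag{5.1}$$
*and*
$$p_n\to\frac12+\frac12P\left(c_0^{3/4}\xi>\frac{T^{3/4}|g'(T)|}{2\sqrt{g(T)}}\right)<1.\tag{5.2}$$
*In particular, the limit is $1/2$ when $c_0=0$.*

*(iii) If $\lambda/N^{2/3}\to\infty$, then $\lambda(D_n-\tilde D_n)\to^P\infty$.*

*Consequently, $p_n\to1$ if and only if $\lambda/N^{2/3}\to\infty$.*

**Proof:** We pass to subsequences whenever convenient.

(i) By (2.2) and (A3), $\tilde D_n\ge c/\lambda-D_n$. This proves the first assertion. If $\lambda/\sqrt n\to c_1\in(0,\infty)$, evaluation at $T_n$ gives
$$\sqrt n(\tilde D_n-D_n)\ge S_n\beta(T_n)/c_1+o_P(1).$$
By Lemma 2.1 and (A3), $S\beta(T)$ is symmetric and a.s. non-zero. The second assertion follows.

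(ii) If $\lambda\le N^{2/3}n^{-\gamma}$, then (3.3) and Remark 2.1 give $\lambda(D_n-D_n^\circ)\to^P0$. Otherwise (4.2) applies. In either case (2.3) yields (5.1). To deduce (5.2), it remains to show that $\xi$ has no atoms and that $P(\xi<x)>0$ for all $x>0$.

The second fact holds because $\xi\le\int\mathcal B\varphi$, which is the norm of a centred Gaussian vector in $L^1(\varphi;\mathbf R^3)$.

For the first, realize the right half of $\mathcal B$ as the strong solution of $d\mathcal B=dt/\mathcal B+dW$. Write $W(t)=\zeta\min(t,1)+W^\perp(t)$, where $\zeta=W(1)$ is independent of $W^\perp$. Keep $W^\perp$ and the left half fixed, and draw two independent values of $\zeta$, ordered as $\zeta_1<\zeta_2$. The difference $\Delta=\mathcal B_2-\mathcal B_1$ of the solutions satisfies
$$\Delta(0)=0,\qquad\Delta'=(\zeta_2-\zeta_1)\mathbf 1_{(0,1)}-\Delta/(\mathcal B_1\mathcal B_2).$$
Hence $\Delta>0$ on $(0,\infty)$, and the two values of $\xi$ differ. So the conditional law of $\xi$ has no atoms.

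(iii) By (2.2) it suffices to show that $\lambda(D_n-D_n^\circ)\to^P\infty$. For $\lambda\le N^{2/3}n^\gamma$ this follows from (4.2). For larger $\lambda$, Remark 2.1 allows us to bound $D_n-\sigma\mathcal P_\lambda u_n(t)$ only for $t\in K$ and $\sigma=\pm1$.

The function $\psi=D_n-\sigma u_n$ is non-negative. The Poisson weights within $2\lambda^{-1/2}$ of $t$ are at least $c\lambda^{-1/2}$. Therefore
$$D_n-\sigma\mathcal P_\lambda u_n(t)\ge c\lambda^{-1/2}\sum_{y\in\lambda^{-1}\mathbf Z\,\cap\,[t,\,t+2\lambda^{-1/2}]}\psi(y).\tag{5.3}$$

*Suppose that $N^{2/3}n^\gamma\le\lambda\le N\log n$.* Take an even $d\asymp n^{\gamma/4}$ and $\ell=\lfloor\sqrt\lambda/d\rfloor/\lambda$. Then (3.4) holds. For one block of $d$ intervals put
$$Q=d^{-1}\sum_{j\le d/2}(w_{2j}-w_{2j-1})^2.$$
Lemma 3.2, (3.1) and Hölder's inequality give $\|w_j-\zeta_j\|_4\le Cn^{-1/1600}$. Hence $\|Q-1\|_2\le Cn^{-\gamma/8}$. Resampling $X_i$ and using (3.1) also gives $\|Q-E_iQ\|_p\le Cn^{-0.49}$.

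The Hoeffding components $Q_A$ of $Q$ have $|A|\le2m$. For non-empty $B$,
$$\sum_{A\supseteq B}E(Q_A^2\mid X_B)=E((\pi_BQ)^2\mid X_B).$$
Theorem 3.1 therefore yields
$$\|Q-EQ\|_p\le C_p\big(n^{-\gamma/8}+n^{2m/p-0.49}\big).$$
Thus $P(Q<1/2)$ is smaller than any power of $1/n$. W.h.p. we have $Q\ge1/2$ for all blocks starting at points of $\lambda^{-1}\mathbf Z\cap K$.

Each progression $y,y+\ell,\dots,y+d\ell$ then carries a second difference of $R_n$ of modulus at least $c\sqrt{\ell/N}$. The second differences of $n^{-1/2}Z_n$ are uniformly $O_P(n^{-1/2}\ell^2)=o_P(\sqrt{\ell/N})$. Since $\psi\ge0$, each progression contains a point at which $\psi\ge c\sqrt{\ell/N}$.

The sum in (5.3) contains $\lambda\ell$ disjoint progressions. So $\lambda$ times its right side is at least
$$c\lambda^{3/2}\ell^{3/2}N^{-1/2}\ge c\,d^{-3/2}(\lambda/N^{2/3})^{3/4}\to\infty.$$

*Suppose that $\lambda\ge N\log n$.* Since $G_n$ takes values in $N^{-1}\mathbf Z$,
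$$\psi(y)\ge\operatorname{dist}(G(y)+\sigma D_n,\ N^{-1}\mathbf Z).$$
Put $\varrho=\varepsilon\min(\lambda^{-1/2},N^{-1})$ for a small fixed $\varepsilon>0$, so that $\lambda\varrho\to\infty$. Consecutive values $G(y)$ in (5.3) have spacing of order $1/\lambda$. The number of $y$ for which the distance is below $\varrho$ is at most
$$C(N\lambda^{-1/2}+1)(\lambda\varrho+1)\le C\varepsilon\sqrt\lambda.$$
This is less than half of the terms. So the right side of (5.3) is at least $c\varrho$, which proves (iii). □

The next result shows that one choice of $\lambda$ serves both the distribution function and the density.

**Corollary 5.1** *Under the same assumptions, let $N^{2/3}\ll\lambda\ll(N/n)^2$; for example, let $\lambda=N^{3/4}$. Then $\tilde D_n<D_n$ w.h.p., and for each $t>0$,*
$$\sqrt n(\tilde g_n(t)-g(t))\to^{\mathcal D}N\big(0,m^2\operatorname{Var}g_1(X_1;t)\big).$$

**Proof:** The first assertion follows from Theorem 5.1(iii). For the second, write $\tilde g_n(t)=\int k_t\,dG_n$, where $k_t(x)=\lambda P(\lambda\Pi_t=j)$ on $(j/\lambda,(j+1)/\lambda]$. This probability density is bounded by $C\sqrt\lambda$. It has mean $t+1/(2\lambda)$ and variance $O(1/\lambda)$, and is exponentially small away from $t$. Hence
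$$\int k_t\,dG=g(t)+O(1/\lambda),\qquad\int k_t\,dZ_n=Z_n'(t)+o_P(1).$$
Also $\operatorname{Var}\int k_t\,dR_n\le C\sqrt\lambda/N=o(1/n)$. Now apply Lemma 2.1. □

**Remark 5.1** For $\sqrt n\ll\lambda\ll N^{2/3}$, the two processes $\sqrt n(\tilde G_n-G)$ and $\sqrt n(G_n-G)$ have the same weak limit. Nevertheless, (1.1) fails for asymptotically half of all samples.

# 6 Examples

## 6.1 Sums of Insurance Claims

Let $h=x_1+\dots+x_m$, and let $F$ be a gamma law with shape greater than $3$. Its density, extended by zero, has two bounded continuous derivatives on $\mathbf R$. Since $H(x;t)=F(t-\sum x_i)$, conditions (A1) and (A2) hold with $O=(0,\infty)$. The density $g$ is again gamma, which gives (A3). The functions in (A4) are positive for $s<y<t$ and vanish for $y>t$, so they are not constant.

The threshold for (1.1) has order $n^{2m/3}$. It grows with the number of claims, although $\tilde G_n$ has the same root-$n$ rate for every $m$.

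## 6.2 Interpoint Distances

Let $h(x,y)=|x-y|$, and let $F$ be a finite mixture of non-singular normal laws on $\mathbf R^k$, with density $f$. The case $k=1$ is the kernel of Gini's mean difference. The formula
$$\partial_tH(x;t)=t^{k-1}\int_{S^{k-1}}f(x+ty)\,dy$$
gives (A2). Applied to the density of $X_1-X_2$, it shows that $g$ is positive and analytic, with rapidly decreasing derivative. This gives (A3). The functions in (A4) are positive and tend to zero at infinity.

In every dimension, therefore, (1.1) holds with probability tending to one exactly when $\lambda/n^{4/3}\to\infty$.

# 7 Summary and Concluding Remarks

Under (A1)–(A4), the largest deviation of $G_n$ has structure on several scales. The smooth Gaussian limit fixes its approximate position, sign and curvature. The last Hoeffding term adds a Brownian perturbation, asymptotically independent of these, which produces the cube-root limits (4.1). Poisson weights with large $\lambda$ remove the tip of the resulting peak. The amount removed exceeds the bias with probability tending to one precisely when $\lambda\gg\binom nm^{2/3}$.

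Condition (A2) is a real restriction. It excludes the minimum and maximum kernels, and distances between uniform points in a square. We have not treated those cases or data-dependent choices of $\lambda$.
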